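# THE REGULARIZED NEWTON METHOD FOR AFFINE PHASE RETRIEVAL FROM 2n MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A signal $x\in\mathbb C^n$ has $2n$ real unknowns, so it cannot be recovered from fewer than $2n$ intensities $|a_j^*x+b_j|^2$. We prove that exactly $2n$ Gaussian measurements suffice for an efficient algorithm, provided that the reference values $|b_j|$ exceed $\|x\|$ by a polylogarithmic factor. The algorithm is Newton's method with a vanishing Tikhonov term. It starts from zero, uses no re-sampling, converges quadratically after $O(\log n)$ steps, and is stable under random noise. In the same regime the equations have other solutions, the Jacobian is singular close to the signal, and PhaseLift fails until the reference is of order nearly $\sqrt n$. The proof combines an exact symmetry of the affine model with a moment estimate that remains valid down to the smallest singular value of a square Gaussian matrix.

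*Key words and phrases.* affine phase retrieval, regularized Newton method, minimal number of measurements, quadratic convergence, Weingarten calculus.

## 1. INTRODUCTION

In holography, a detector records the intensity of the sum of an unknown wave and a known one. The resulting inverse problem, *affine phase retrieval* [10], asks for $x\in\mathbb C^n$ given

$$y_j=|a_j^*x+b_j|^2,\qquad j=1,\dots,m. \tag{1.1}$$

We call the known vector $b\in\mathbb C^m$ the reference. Gao, Sun, Wang and Xu [10] showed that $3n$ measurements are needed to determine every signal, and that $4n-1$ generic ones suffice. For a typical signal the only evident obstruction is the dimension count $m\ge 2n$.

Algorithmic guarantees for random measurements require more. Gao [9] analyzed Newton's method started from zero, with $|b_j|^2\ge52\|x\|^2$ and $O(n\log n)$ fresh Gaussian measurements at each step. Huang and Xu [15] proved that the least squares loss is strongly convex when $m\gtrsim n\log n$ and the reference has a suitable constant strength. For classical phase retrieval ($b=0$), $Cn$ measurements suffice with an unspecified constant $C$ [5], and Gauss–Newton methods are studied in [11, 13, 14]. The message passing threshold for that problem is about $2.027n$ [16]. Such analyses fix the ratio $m/n$, and do not reach $m-2n=o(n)$.

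Near the dimension count, the known efficient methods rely on special structure. Lattice reduction recovers real signals from $n+1$ Gaussian measurements, because the missing phases are signs [1]. About $2n$ Fourier intensities suffice when a large impulse makes the signal minimum phase [12]. Neither idea applies to complex Gaussian measurements. In the worst case, real phase retrieval from $n+1$ measurements is NP-hard [8].

**1.1. Targets and Motivations.** The experiments in [9] succeed with far fewer measurements than the theory there requires. We ask whether Newton's method can reach the limit $m=2n$, and how strong the reference must be.

Let $\|x\|=1$ and $|b_j|=\beta$. As $\beta\to\infty$, problem (1.1) becomes a square linear system, so some reference strength is enough. But this system has condition number of order $n$, and it amplifies the neglected quadratic term to an error of order $\sqrt n/\beta$. This suggests that $\beta$ must be polynomial in $n$. Such a reference is costly, since the signal changes the intensities only by a relative amount $1/\beta$.

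A heuristic shows how one might do better. A Tikhonov term $\mu^2\|z\|^2$ leaves unresolved the singular directions below $\mu$. These form a fraction $\mu$ of all directions, so the squared error is about $\mu$. After linearizing at the new estimate, the quadratic term has size $\mu/\beta$, which is small enough to halve $\mu$ and repeat.

The difficulty is that each step changes the Jacobian by about $\sqrt\mu/\beta$. This is far larger than the singular values being resolved, so perturbation bounds in operator norm are useless. Re-sampling is also unavailable, since no measurement can be spared.

**1.2. Contributions.** We prove the following.

- If $m=2n$ and $|b_j|\ge\beta\|x\|$, the regularized Newton method recovers $x$ with failure probability $O(\beta^{-1}\log^Cn+n^{-2})$. It reaches accuracy $\epsilon$ in $O(\log n+\log\log(1/\epsilon))$ steps.
- If $m\ge2n+\log n$ and $\beta\ge\log^Cn$, the failure probability is $O(n^{-2})$.
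- Under random noise of level $\sigma$, early stopping gives error $\sqrt\sigma$ up to logarithms, even when $m=2n$.
- No method works with $2n-1$ measurements. With $2n$ measurements and $\log n\le\beta\le\sqrt n/\log n$, both linearization and PhaseLift fail.

To our knowledge, this is the first efficient recovery guarantee for $2n+o(n)$ complex Gaussian intensities with a reference of subpolynomial strength.

**Remark 1.1.** The iteration is Bakushinskii's iteratively regularized Gauss–Newton method [2]. Tree expansions, and their combination with the Weingarten formula, are familiar in the analysis of message passing [3, 18]. There the matrices are bounded and the number of steps is fixed. Lemma 3.2 handles matrices of polynomially large norm, at many scales simultaneously.

**1.3. Notations.** The letters $C,c$ denote positive absolute constants that may change from line to line, and $n$ is assumed to exceed an absolute constant. We regard $\mathbb C^n$ as a real Euclidean space with inner product $\operatorname{Re}u^*v$, and transposes refer to this structure. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The entrywise product is $\circ$.

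**Definition 1.1** (Gaussian model). The signal $x$ and the reference $b$ are fixed, with $\|x\|\le1$ and $|b_j|\ge\beta$ for all $j$. The vectors $a_j\sim\mathcal N(0,I/2)+i\mathcal N(0,I/2)$ are independent. At noise level $\sigma\in[0,1]$ we observe

$$y_j=|a_j^*x+b_j|^2+2\sigma|a_j^*x+b_j|\,\omega_j ,$$

where the $\omega_j\in[-1,1]$ are symmetric, independent of each other, and independent of the $a_j$.

The noise is proportional to the amplitude, as shot noise is. The case $\sigma=0$ is (1.1).

**1.4. Organization.** Section 2 states the algorithm and Section 3 proves its convergence. Section 4 shows that $2n$ is minimal and that the usual approaches fail there. Auxiliary estimates are collected in the appendix.

## 2. THE ALGORITHM: REGULARIZED NEWTON METHOD

**2.1. Regularized Newton iteration.** Define the weighted residual $r:\mathbb C^n\to\mathbb R^m$ by

$$r_j(z)=\frac{|a_j^*z+b_j|^2-y_j}{2\sqrt{y_j}},$$

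and let $Dr$ be its real Jacobian. Given $z_{t-1}$ and $\mu_t\ge0$, set

$$z_t=\operatorname*{argmin}_{z\in\mathbb C^n}\ \frac1m\big\|r(z_{t-1})+Dr(z_{t-1})(z-z_{t-1})\big\|^2+\mu_t^2\|z\|^2. \tag{2.1}$$

This is a linear least squares problem. For $m=2n$ and $\mu_t=0$, it is the ordinary Newton step for the equations (1.1).

**2.2. The Newton Method with Vanishing Regularization.**

> **Algorithm 1**
>
> **Input:** $a_j,b_j,y_j$ for $j=1,\dots,m$.
>
> 1. Set $z_0=0$ and $T=\lceil5\log_2n\rceil$.
> 2. For $t=1,\dots,T$, apply (2.1) with $\mu_t=2^{-t}$.
> 3. For $t>T$, apply (2.1) with $\mu_t=0$.
>
> **Output:** the iterates $z_t$.

Every step uses the same data. The algorithm does not need to know $\|x\|$.

## 3. CONVERGENCE PROPERTY OF THE REGULARIZED NEWTON METHOD

**3.1. Two crucial Lemmas.** Each equation in (1.1) confines $a_j^*z$ to a circle. The first lemma says that, at the true signal, the tangent directions are exactly Gaussian and the signed curvatures are exactly centered. The cancellation is the planar form of the one in Newton's shell theorem.

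**Lemma 3.1.** *On an extension of the probability space there are independent pairs $(\alpha_j,\kappa_j)\in\mathbb C^n\times\mathbb R$ with the following properties.*

*(a) The vector $\alpha_j$ is a unimodular multiple of $a_j$ and has the same law as $a_j$.*

*(b) We have $|\kappa_j|\le2/\beta$ and $\mathbb E[\kappa_j\mid\alpha_j]=0$. The conditional law of $\kappa_j$ depends on $\alpha_j$ only through $\alpha_j^*x$.*

*(c) If $|a_j^*x|\le\beta/2$, then $\kappa_j\neq0$, each sign of $\kappa_j$ has conditional probability at least $1/4$, and*

$$|a_j^*(x+e)+b_j|=|\kappa_j^{-1}+\alpha_j^*e|\qquad\text{for all }e\in\mathbb C^n. \tag{3.1}$$

*Proof.* Drop the index $j$ and condition on the orbit of $a$ under unimodular scalars. Then $a=e^{-i\phi}a^\circ$, where $(a^\circ)^*x=R\ge0$ and $\phi$ is uniform. If $R>\beta/2$, put $\alpha=a$ and $\kappa=0$.

Otherwise let $u=b+Re^{i\phi}$. Take an independent uniform sign $\epsilon$, and put

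$$\vartheta=\epsilon u/|u|,\qquad \alpha=\vartheta a,\qquad h=\bar\vartheta u=\epsilon|u|,\qquad\kappa=1/h.$$

Multiplying $a^*(x+e)+b$ by $\bar\vartheta$ gives (3.1). Also $|h|\ge|b|/2$.

Write $\alpha=e^{-i\psi}a^\circ$ and $\gamma=\alpha^*x$. Since $h-\gamma=\bar\vartheta b$, the real number $h$ equals $h_\epsilon$, where

$$h_\pm=\operatorname{Re}\gamma\pm S,\qquad S=\sqrt{|b|^2-(\operatorname{Im}\gamma)^2},\qquad h_-<0<h_+ .$$

For fixed $\epsilon$ we have $\psi=\phi-\arg\vartheta$, so

$$\frac{d\psi}{d\phi}=1-\operatorname{Re}\frac{Re^{i\phi}}u=\operatorname{Re}\frac bu=\operatorname{Re}\frac{h-\gamma}h=\frac S{|h|}>0 .$$

The curve $u$ does not wind around zero. Hence $\phi\mapsto\psi$ is a diffeomorphism of the circle, and $(\psi,\epsilon)$ has joint density $\frac1{2\pi}\cdot\frac{|h_\epsilon|}{2S}$.

Since $|h_+|+|h_-|=2S$, the angle $\psi$ is uniform. This proves (a). Moreover,

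$$\mathbb P(h=h_\pm\mid\alpha)=\frac{|h_\pm|}{2S}\ge\frac14,\qquad \mathbb E[\kappa\mid\alpha]=\frac1{2S}-\frac1{2S}=0 .$$

This proves (b) and (c). ∎

The second lemma controls the terms that arise when the iterates are expanded in the curvatures. Let $U$ be Haar distributed on $O(m)$, and let $E\subset\mathbb R^m$ be a fixed plane.

We are given a family of random vectors $\zeta\in[-1,1]^m$, called *weights*. Conditionally on $U$, we assume that every entry has mean zero, that the collections $(\zeta_j)_\zeta$ are independent for different $j$, and that their joint law depends only on $U|_E$.

A deterministic $m\times m$ matrix $M$ has *level* $K\in[1,m]$ if

$$\|M\|\le\sqrt{m/K},\qquad\|M\|_*\le\sqrt{mK}. \tag{3.2}$$

*Tree vectors* are defined recursively.

- A *leaf* is a vector $Ug$, where $g$ is deterministic and $\|g\|\le\sqrt m$. It has size $0$.
- Let $M$ have level $K$ and let $\zeta$ be a weight. Let $Y_1,\dots,Y_l$, with $0\le l\le2$, be leaves or tree vectors of level at most $2K$. Then
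$$UMU^\top(\zeta\circ Y_1\circ\dots\circ Y_l)$$
is a tree vector of level $K$. Its size is one plus the sum of the sizes of $Y_1,\dots,Y_l$.

**Lemma 3.2.** *Let $m$ be large and $p=2\lceil\log m\rceil$. There is an event $\Omega$ of probability at least $1-m^{-3}$ such that every coordinate $Y(i)$ of every tree vector $Y$ of size $v\le\log^4m$ satisfies*

$$\|Y(i)\mathbf 1_\Omega\|_{L^p}\le(\log m)^{C(v+1)}.$$

*Proof.* Write $U=U_1+U_2$, where $U_1$ is $U$ composed with the projection onto $E$. Let $\Omega$ be the event that all rows of $U_1$ have squared norm at most $L/m$, with $L=C\log m$. The rows of $U$ are uniform unit vectors, so $\Omega$ has the stated probability.

Condition on a value of $U_1$ in $\Omega$. Then $U_2$ is a Haar isometry from $E^\perp$ onto $(UE)^\perp$. The projection $P=I-U_1U_1^\top$ onto its range satisfies

$$|P_{jj'}|\le\mathbf 1_{j=j'}+L/m. \tag{3.3}$$

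*Step 1: the diagram.* To expand $Y(i)^p$, hang $p$ copies of the tree from a common root labeled $i$. There are $V=pv$ other vertices. Each such vertex $u$ carries a summation label $j_u$ and a weight evaluated at $j_u$. The edge from $u$ to its parent $u'$ contributes $(UM_uU^\top)_{j_{u'}j_u}$, where $M_u$ has level $K_u$. We identify this edge with $u$. There are also $F\le p(v+1)$ leaves, each evaluated at the label of the vertex to which it is attached.

The product contains $N=2V+F\le3p(v+1)$ factors $U$, which we call half-edges. The row index of a half-edge is a vertex label. Its column index is contracted with a matrix $M_u$ or a leaf vector $g$.

First average over the weights. The result is bounded by one, does not depend on $U_2$, and vanishes if some label occurs at exactly one non-root vertex. So we need only count labelings that are constant on the blocks of some partition $\mathcal P$ of the non-root vertices without singletons.

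Next replace each $U$ by $U_1$ or $U_2$, and apply Lemma 6.3 to the factors $U_2$. If there are $2q$ of them, we obtain a sum over two pairings of these half-edges: $\pi$ for the row indices and $\pi'$ for the column indices. The coefficient is at most $(CN)^Nm^{-q-d}$ in absolute value, where $d=d(\pi,\pi')$.

*Step 2: the column indices.* Joining half-edges according to $\pi'$ arranges the edges and leaves into cycles and paths, with orthogonal projections between consecutive factors. Each end of a path is a leaf vector or a row of $U_1$.

Bound each path using operator norms. In each cycle, use the trace norm for one matrix of smallest level and operator norms for the others. By (3.2), the column contractions are at most

$$\Big(\frac Lm\Big)^{N/2-q}m^{F/2}\prod_u\sqrt{\frac m{K_u}}\prod_{\Gamma}\min_{u\in\Gamma}K_u ,$$

where $\Gamma$ runs over the cycles of $\pi'$.

*Step 3: the row indices.* Merge vertices that lie in one block of $\mathcal P$ or carry half-edges paired by $\pi$. Let $a$ be the number of resulting classes that do not contain the root. Each of these classes has at least two vertices.

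Expand the product of the bounds (3.3). Dropping an equality constraint costs $L/m$ and frees at most one label. Hence the sum over labels is at most $(1+L)^qm^a$.

There are at most $(CN)^{CN}$ choices of $(\mathcal P,\pi,\pi')$, including the choice of the paired half-edges. Thus $\mathbb E[Y(i)^p\mathbf 1_\Omega]\le(CNL)^{CN}$, and the lemma follows, once we prove

$$m^{a-V/2-d}\prod_uK_u^{-1/2}\prod_\Gamma\min_{u\in\Gamma}K_u\le2^V. \tag{3.4}$$

*Step 4: proof of (3.4).* For $0<s<\log m$, let $H=H_s=\{u:K_u>e^s\}$. Let $\operatorname{cyc}_H(\pi')$ count the cycles of $\pi'$ whose edges all lie in $H$, and define $\operatorname{cyc}_H(\pi)$ in the same way. The logarithm of the left side of (3.4) is

$$\int_0^{\log m}\Big(a-\frac V2-d-\frac{|H_s|}2+\operatorname{cyc}_{H_s}(\pi')\Big)\,ds. \tag{3.5}$$

A switch of two pairs increases $\operatorname{cyc}_H$ by at most one. Indeed, if it creates two cycles in $H$, these formed a single cycle in $H$ before the switch. Therefore

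$$\operatorname{cyc}_H(\pi')\le\operatorname{cyc}_H(\pi)+d.$$

Let $\partial H$ be the set of $u\in H$ whose parent is neither the root nor in $H$. Let $a_1$ be the number of non-root classes containing a vertex of $H$. The remaining non-root classes each have at least two vertices outside $H$, so

$$a-a_1\le(V-|H|)/2 .$$

Now consider the multigraph that the edges of $H$ form on the classes. Following the tree upward shows that each component contains the root class or an edge of $\partial H$. So a spanning forest has at least $a_1-|\partial H|$ edges.

The cycles of $\pi$ lying in $H$ are edge-disjoint closed trails in this multigraph. They are therefore independent in its cycle space, and

$$\operatorname{cyc}_H(\pi)\le|H|-a_1+|\partial H|.$$

By the last three inequalities, the integrand in (3.5) is at most $|\partial H_s|$. The level of a vertex is at most twice that of its parent, so each vertex belongs to $\partial H_s$ for a set of $s$ of length at most $\log2$. Hence (3.5) is at most $V\log2$. ∎

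**3.2. The main Theorem.**

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. In the Gaussian model, let $2n\le m\le4n$ and $k=m-2n+1$. Let $n^{-2}\le\delta\le1$, and suppose that*

$$\beta\ge\delta^{-1}\log^Cn .$$

*Then, with probability at least $1-(C\delta)^k-Cn^{-2}$, the iterates of Algorithm 1 satisfy*

$$\|z_t-x\|\le\frac{\log^Cn}{\delta}\cdot\frac{\mu_t}{\sqrt{\mu_t+k/m}}\qquad\text{for all }1\le t\le T\text{ with }\mu_t\ge\sigma. \tag{3.6}$$

*If $\sigma=0$, then on the same event all iterates are well defined and*

$$\|z_{T+s}-x\|\le2^{-2^s}\qquad\text{for all }s\ge0. \tag{3.7}$$

The first claim of Section 1.2 follows by taking $\delta=\max(\beta^{-1}\log^Cn,n^{-2})$. For the second, take $\delta$ to be a small constant, and discard measurements if $m>4n$. For the third, with $n^{-5}\le\sigma\le1/2$, take $\delta=1/\log n$ and stop at the last $t$ with $\mu_t\ge\sigma$.

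*Proof.* Take $\alpha_j,\kappa_j$ from Lemma 3.1. Outside an event of probability $me^{-\beta^2/4}$, identity (3.1) holds for all $j$. We use this event only to identify the algorithm with the recursion below, and never condition on it. Change the sign of $\omega_j$ whenever $\kappa_j<0$. By symmetry, this leaves the joint law unchanged.

Put $\mu_0=1$. In Steps 1–4 we consider only those $t\le T$ with $\mu_t\ge\sigma$.

*Step 1: a first-order form of the iteration.* For $z=x+e$ and $p_j=\alpha_j^*e$, identity (3.1) gives

$$r_j(z)=\pm\frac{\operatorname{Re}p_j+\frac12\kappa_j|p_j|^2-\sigma\omega_j}{\sqrt{\Delta_j}},\qquad\Delta_j=1+2\sigma\kappa_j\omega_j\ge\tfrac12 .$$

Define real linear maps from $\mathbb C^n$ to $\mathbb R^m$ by

$$(Gv)_j=\frac{\operatorname{Re}(\alpha_j^*v)}{\sqrt m},\qquad(J(e)v)_j=\frac{\operatorname{Re}\big((1+\kappa_j\bar p_j)\alpha_j^*v\big)}{\sqrt m}.$$

Thus $G$ is an $m\times2n$ matrix with independent $\mathcal N(0,1/(2m))$ entries. Set

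$$\nu_t=\max(\mu_t,\delta k/m),\qquad K_t=\max(m\mu_t,k).$$

These numbers satisfy

$$\mu_t\le\nu_t\le K_t/m\le\min(1,\nu_t/\delta),\qquad1\le K_t\le K_{t-1}\le2K_t. \tag{3.8}$$

Write $e_t=z_t-x$, $p_j=\alpha_j^*e_{t-1}$ and $p_j'=\alpha_j^*e_t$. With an auxiliary vector $\ell_t\in\mathbb R^m$, the normal equations of (2.1) become

$$\begin{pmatrix}\mu_t^2/\nu_t&J(e_{t-1})^\top\\-J(e_{t-1})&\nu_t\operatorname{diag}(\Delta)\end{pmatrix}\begin{pmatrix}e_t\\ \ell_t\end{pmatrix}=-\begin{pmatrix}(\mu_t^2/\nu_t)\,x\\ m^{-1/2}\big(\frac12\kappa\circ|p|^2+\sigma\omega\big)\end{pmatrix}. \tag{3.9}$$

Put $w_t=(e_t,\ell_t)$, $\hat x=(x,0)$ and $w_0=-\hat x$. Define

$$\mathcal L_t=\begin{pmatrix}\mu_t^2/\nu_t&G^\top\\-G&\nu_t\end{pmatrix},\qquad X(e,\ell)=\big(Ge,\,G(-ie),\,\ell\big)\in(\mathbb R^m)^3 .$$

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. The $j$-th entry of $\sqrt m\,Xw_t$ is then $(p'_j,\lambda_j)$, where $\lambda=\sqrt m\,\ell_t$. Moving all terms containing $\kappa$ or $\omega$ to the right turns (3.9) into

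$$\mathcal L_tw_t=-\frac{\mu_t^2}{\nu_t}\hat x+m^{-1/2}X^\top\mathcal N, \tag{3.10}$$

where

$$\mathcal N_j=\Big(-\kappa_j\lambda_jp_j,\ \ \kappa_j\big(\operatorname{Re}(\bar p_jp_j')-\tfrac12|p_j|^2\big)-2\sigma\nu_t\kappa_j\omega_j\lambda_j-\sigma\omega_j\Big).$$

The point of this form is that every coefficient in $\mathcal N_j$ has mean zero given $G$.

*Step 2: rescaling.* We work on the event $\mathcal E$ of Lemma 6.2. For a large absolute constant $C_0$, set

$$\tau_t=\frac{C_0\log n}{\nu_t}\sqrt{\frac{K_t}m},\qquad\rho_t=\mu_t\tau_t,\qquad\eta^t=\frac{\sqrt m\,Xw_t}{\rho_t}.$$

By (3.8),

$$\mu_t\le\rho_t\le C_0\log n,\qquad\rho_{t-1}\le3\rho_t,\qquad\rho_t^2/\mu_t\le C_0^2\delta^{-1}\log^2n .$$

Apply $\sqrt m\,X\mathcal L_t^{-1}/\rho_t$ to (3.10). We obtain

$$\eta^t=g^t+\mathcal M_t\big(\chi^t+\varepsilon Q_t(\eta^{t-1},\eta^t)\big), \tag{3.11}$$

where $\chi^t+\varepsilon Q_t=\mathcal N/\mu_t$ and

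$$g^t=-\frac{\mu_t^2\sqrt m}{\nu_t\rho_t}X\mathcal L_t^{-1}\hat x,\qquad\mathcal M_t=\frac{X\mathcal L_t^{-1}X^\top}{\tau_t},$$

$$\chi^t_j=\Big(0,-\frac{\sigma\omega_j}{\mu_t}\Big),\qquad\varepsilon=\frac{C\log^2n}{\beta\delta}.$$

The map $Q_t$ acts separately at each index $j$. Each of its three components is a sum of boundedly many monomials of degree one or two. Their coefficients are deterministic multiples of $\kappa_j$ or $\kappa_j\omega_j$, and they lie in $[-1,1]$ by the choice of $\varepsilon$. The entries of $\chi^t$ also lie in $[-1,1]$.

By Lemma 6.2, each of the nine $m\times m$ blocks of $\mathcal M_t$ satisfies (3.2) with $K=K_t$. Each of the three components of $g^t$ and of $\eta^0$ has norm at most $\sqrt m$.

*Step 3: the formal series.* Regard $\varepsilon$ in (3.11) as a formal variable, and solve recursively for

$$\eta^t=\sum_{d\ge0}\varepsilon^d\eta^{t,d},\qquad\eta^{0,0}=\eta^0,\qquad\eta^{0,d}=0\ \ (d\ge1).$$

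We do not claim that this series converges.

Take an independent Haar matrix $U$ and put $G^\circ=U^\top G$. Then $G^\circ$ and $U$ are independent, and $\mathcal E$ depends only on $G^\circ$. Condition on $G^\circ\in\mathcal E$.

Passing from $G^\circ$ to $G=UG^\circ$ conjugates $\mathcal L_t$ by $\operatorname{diag}(I,U)$. Consequently each block of $\mathcal M_t$ has the form $UMU^\top$, with $M$ deterministic of level $K_t$. Likewise, the components of $g^t$ and $\eta^0$ are leaves.

Let $E$ be a plane containing $G^\circ x$ and $G^\circ(ix)$. The numbers $\alpha_j^*x$ are determined by $U|_E$. By Lemma 3.1(b), the components of $\chi^t$ and the coefficients of $Q_t$ therefore form a family of weights.

By induction and (3.8), each component of $\eta^{t,d}$ is a sum of at most $A_d$ tree vectors of size at most $2d+1$. Each is a leaf or has level $K_t$. Here

$$A_0=2,\qquad A_d\le C\Big(A_{d-1}+\sum_{d_1+d_2=d-1}A_{d_1}A_{d_2}\Big),$$

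so $A_d\le C^{d+1}$ by the Catalan bound.

Let $D=\lceil\log^3n\rceil$. Apply Lemma 3.2, the triangle inequality in $L^p$, and Markov's inequality at $e^3$ times the $L^p$ bound. A union bound over the coordinates, $t$ and $d$ gives, with probability at least $1-Cn^{-2}$,

$$\|\eta^{t,d}\|_\infty\le\Lambda^{d+1}\quad\text{for all }t\text{ and all }d\le D,\qquad\Lambda=\log^{C_1}n . \tag{3.12}$$

The constant $C_1$ is absolute. Taking the constant in the theorem large enough ensures $\varepsilon\Lambda\le1/4$.

*Step 4: comparison with the iterates.* Put $\bar\eta^t=\sum_{d\le D}\varepsilon^d\eta^{t,d}$. By (3.12), $\|\bar\eta^t\|_\infty\le2\Lambda$. Moreover,

$$\bar\eta^t=g^t+\mathcal M_t\big(\chi^t+\varepsilon Q_t(\bar\eta^{t-1},\bar\eta^t)-R_t\big),$$

where $R_t$ collects the terms of degree greater than $D$. These satisfy

$$\|R_t\|_\infty\le C\varepsilon\sum_{d\ge D}(d+1)\varepsilon^d\Lambda^{d+2}\le C\Lambda2^{-D}.$$

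Set $\bar w_0=w_0$, and define $\bar w_t=(\bar e_t,\bar\ell_t)$ by

$$\mathcal L_t\bar w_t=-\frac{\mu_t^2}{\nu_t}\hat x+\frac{\mu_t}{\sqrt m}X^\top\big(\chi^t+\varepsilon Q_t(\bar\eta^{t-1},\bar\eta^t)-R_t\big).$$

Then $\sqrt m\,X\bar w_t=\rho_t\bar\eta^t$. The lower bound on $X$ in Lemma 6.2 gives

$$\|\bar w_t\|\le C\Lambda\rho_t. \tag{3.13}$$

By construction, $\bar w_t$ solves (3.9) with $\bar e_{t-1}$ in place of $e_{t-1}$, up to an error of norm at most $C\Lambda2^{-D}$.

Whatever $e_{t-1}$ is, the matrix in (3.9) has symmetric part at least $\mu_t^2/2\ge n^{-11}$. Its inverse thus has norm at most $n^{11}$. The matrix and the right side of (3.9) are $n^C$-Lipschitz in $e_{t-1}$ on the ball of radius $n$. Hence, as long as $\|w_{t-1}-\bar w_{t-1}\|\le1$,

$$\|w_t-\bar w_t\|\le n^C\big(\|w_{t-1}-\bar w_{t-1}\|+2^{-D}\big).$$

Since $T=O(\log n)$ and $D\ge\log^3n$, induction gives

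$$\|w_t-\bar w_t\|\le n^{CT}2^{-D}\le\mu_T\le\rho_t.$$

Together with (3.13), this yields $\|e_t\|\le C\Lambda\rho_t$. Finally, $\nu_t\ge\delta K_t/m$ and $K_t/m\ge(\mu_t+k/m)/2$. This proves (3.6).

*Step 5: quadratic convergence.* Let $\sigma=0$. Since $\mu_T\le n^{-5}$ and $\delta\ge n^{-2}$, estimate (3.6) gives $n^{3/2}\|e_T\|\le1/2$.

The smallest singular value $s_1$ of $G$ is at least $\delta/m$. Since $\|G\|\le2$ and $\beta\delta\ge\log n$,

$$\|J(e)-G\|\le C\beta^{-1}\sqrt n\,\|e\|\le\tfrac12s_1n^{3/2}\|e\| .$$

Suppose that $n^{3/2}\|e_{t-1}\|\le1$. Then all singular values of $J(e_{t-1})$ are at least $s_1/2$, and the step with $\mu_t=0$ is

$$e_t=\tfrac12J(e_{t-1})^\dagger\big(J(e_{t-1})-G\big)e_{t-1}.$$

It follows that $n^{3/2}\|e_t\|\le(n^{3/2}\|e_{t-1}\|)^2$. Induction proves (3.7). ∎

## 4. OPTIMALITY AND COMPARISONS

In this section $\sigma=0$, and $F(z)=(|a_j^*z+b_j|^2)_{j\le m}$.

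**4.1. Number of Measurements.**

**Proposition 4.1.** *Let $m<2n$, and let $a_j,b_j$ be arbitrary. Any Borel decoder recovers $x$ from $F(x)$ only for $x$ in a set of Lebesgue measure zero.*

*Proof.* The derivative of the polynomial map $F$ has its maximal rank on an open set with null complement. This rank is less than $2n$. By the constant rank theorem, $F$ is locally equivalent there to a projection that forgets at least one coordinate. The set of recovered signals meets each fiber at most once, so it is null by Fubini's theorem. ∎

**4.2. Strength of the Reference.** The next result shows that Theorem 3.1 applies far outside the regime in which (1.1) is nearly linear. The affine form of PhaseLift [4] is

$$\min\ \operatorname{tr}Z\quad\text{subject to}\quad Z\succeq zz^*,\quad a_j^*Za_j+2\operatorname{Re}(\bar b_ja_j^*z)+|b_j|^2=y_j. \tag{4.1}$$

**Proposition 4.2.** *In the Gaussian model, let $m=2n$, $\|x\|=1$ and $|b_j|=\beta$, where $\log n\le\beta\le\sqrt n/\log n$. With probability at least $1-C/n$:*

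*(i) System (1.1) has a solution other than $x$. Moreover, $DF$ is singular at a point within distance $3\beta/\sqrt n$ of $x$.*

*(ii) The unregularized Newton step from zero lands at distance at least $c\beta^{-1}\sqrt{n/\log n}$ from $x$.*

*(iii) The pair $(x,xx^*)$ is not a minimizer of (4.1).*

*Proof.* Absorbing phases into the $a_j$, assume that $b_j=\beta$. We may also assume that $|a_j^*x|\le\beta/2$ and $\|a_j\|^2\ge n/2$ for all $j$, and that $G$ is invertible.

We use the following fact twice. If $B$ is square with independent $\mathcal N(0,1/2)$ entries and $v$ is a fixed unit vector, then

$$\|B^{-1}v\|\ge(\log n)^{-1/2} \tag{4.2}$$

with probability at least $1-1/n$. Indeed, $\|B^{-1}v\|^{-1}$ has the law of the distance from one row of $B$ to the span of the others, namely $|\mathcal N(0,1/2)|$.

(i) The map $F:\mathbb R^{2n}\to\mathbb R^{2n}$ is proper and not surjective, so it has degree zero. The nondegenerate solution $x$ therefore cannot be the only one. The first row of the square matrix $DF$ vanishes at $x-(a_1^*x+\beta)a_1/\|a_1\|^2$, which is within the stated distance.

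(ii) Put $g_j=a_j^*x$. The Newton step $z$ satisfies

$$2\beta\operatorname{Re}\big(a_j^*(z-x)\big)=|g_j|^2.$$

Project these equations onto the orthogonal complement of $\operatorname{Re}g$ and $\operatorname{Im}g$. By Chebyshev's inequality, the projected right side has norm at least $c\sqrt n$ with probability $1-C/n$. Given $g$, the left side is $2\beta$ times a square Gaussian matrix applied to the component of $z-x$ orthogonal to $\mathbb Cx$. Now use (4.2).

(iii) Fix a unit vector $v$ and try $z=x+e$, $Z=zz^*+svv^*$, with $s>0$ small. By (3.1), the constraints read

$$\operatorname{Re}(\alpha_j^*e)+\tfrac12\kappa_j\big(|\alpha_j^*e|^2+s|\alpha_j^*v|^2\big)=0 .$$

The implicit function theorem gives a solution $e=O(s)$. Define $\lambda\in\mathbb R^m$ by $\sum_j\lambda_j\alpha_j=x$. Then

$$\operatorname{tr}Z=1+s\Big(1-\sum_j\lambda_j\kappa_j|\alpha_j^*v|^2\Big)+O(s^2). \tag{4.3}$$

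By (4.2), $\|\lambda\|\ge(\log n)^{-1/2}$. The direction of $\lambda$ is uniform, so with probability $1-e^{-cn}$ at least $m/4$ of its entries exceed $\|\lambda\|/(2\sqrt m)$ in modulus. By Lemma 3.1(c), with probability $1-e^{-cn}$ some index $i$ then satisfies

$$\lambda_i\kappa_i\ge\frac{\|\lambda\|}{3\beta\sqrt m}.$$

Let $v_i=\alpha_i/\|\alpha_i\|$. With probability $1-C/n$, we have $|\alpha_j^*v_i|^2\le C\log n$ for all $j\ne i$. Hoeffding's inequality, applied conditionally on the $\alpha_j$, then gives with probability $1-C/n$

$$\Big|\sum_{j\ne i}\lambda_j\kappa_j|\alpha_j^*v_i|^2\Big|\le C\beta^{-1}\|\lambda\|\log^{3/2}n\qquad\text{for all }i.$$

Take $v=v_i$ for the index found above. The sum in (4.3) is at least $c\beta^{-1}\|\lambda\|\sqrt n\ge c\sqrt{\log n}>1$. Hence $\operatorname{tr}Z<1$ for small $s$. ∎

## 5. CONCLUSIONS

With a polylogarithmic reference, Gaussian affine phase retrieval is solvable in polynomial time from as many intensities as there are real unknowns. A geometric schedule of regularization leads Newton's method to the true signal, although the equations have other solutions and PhaseLift fails.

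The guarantee holds for each fixed signal. Its logarithmic exponent is large and has not been optimized, and it does not cover the constant references of [9, 15]. We do not know the weakest reference that permits efficient recovery at $m=2n$. The corresponding question for two coded diffraction patterns is also open, since our moment estimate uses rotation invariance.

## 6. APPENDIX

**Lemma 6.1** (Theorem 1.1 in [17]). *Let $B$ be an $N\times N'$ matrix of independent standard Gaussians, with $N\ge N'$. For every $\epsilon>0$,*

$$\mathbb P\big(s_{\min}(B)\le\epsilon(\sqrt N-\sqrt{N'-1})\big)\le(C\epsilon)^{N-N'+1}+e^{-cN}.$$

**Lemma 6.2.** *Use the notation of Theorem 3.1 and its proof. Let $s_1\le\dots\le s_{2n}$ be the singular values of $G$. Let $\mathcal E$ be the event that*

$$\|G\|\le2,\qquad s_1\ge\delta k/m,\qquad c\|w\|\le\|Xw\|\le3\|w\|\quad\text{for all }w,$$

*and that, for $0\le t\le T$,*

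$$\|\mathcal L_t^{-1}\|\le\frac2{\nu_t},\qquad\|\mathcal L_t^{-1}\|_*\le\frac{CK_t\log n}{\nu_t},\qquad\|\mathcal L_t^{-1}\hat x\|\le\frac{C\log n}{\nu_t}\sqrt{\frac{K_t}m}.$$

*Then $\mathbb P(\mathcal E)\ge1-(C\delta)^k-Cn^{-2}$, and $\mathcal E$ is invariant under $G\mapsto UG$ for $U\in O(m)$.*

*Proof.* The invariance is immediate, and the upper bounds on $G$ and $X$ are standard. For a fixed unit vector $e$, the probability that $\frac1m\sum_j|\alpha_j^*e|^2\le\epsilon^2$ is at most $(C\epsilon)^{2m}$. A union bound over a net of size $(C/\epsilon)^{2n}$ gives the lower bound on $X$ with probability $1-e^{-cn}$.

Delete $i-1$ columns of $G$. Interlacing and Lemma 6.1 give

$$\mathbb P\big(s_i\le\epsilon(k+i-1)/m\big)\le(C\epsilon)^{k+i-1}+e^{-cm}.$$

So, with the required probability, $s_1\ge\delta k/m$ and $s_i\ge ci/m$ for all $i\ge\log n$.

In the singular bases of $G$, the matrix $\mathcal L_t$ splits into $k-1$ scalar blocks $\nu_t$ and the blocks

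$$\begin{pmatrix}\mu_t^2/\nu_t&s_i\\-s_i&\nu_t\end{pmatrix}.$$

Since $\mu_t\le\nu_t\le\max(\mu_t,s_i)$, the inverse of this block has norm at most

$$\frac{\nu_t+s_i}{\mu_t^2+s_i^2}\le\frac2{\max(\nu_t,s_i)}.$$

This gives the operator norm bound. Using (3.8), it also gives

$$\|\mathcal L_t^{-1}\|_*\le\frac{k+4\log n}{\nu_t}+Cm\log n\le\frac{CK_t\log n}{\nu_t}.$$

Finally, the law of $G$ is invariant under right rotations. In estimating $\|\mathcal L_t^{-1}\hat x\|$, we may therefore treat the direction of $x$ as uniform. With probability $1-n^{-3}$,

$$\|\mathcal L_t^{-1}\hat x\|^2\le\frac{C\log n}n\|\mathcal L_t^{-1}\|_F^2\le\frac{C\log n}n\|\mathcal L_t^{-1}\|\,\|\mathcal L_t^{-1}\|_* .$$

Use $m\le4n$ and take a union bound over $t$. ∎

A *switch* replaces two pairs $\{a,b\},\{a',b'\}$ of a pairing by $\{a,a'\},\{b,b'\}$. For pairings $\pi,\pi'$ of $2q$ points, let $d(\pi,\pi')$ be the least number of switches leading from one to the other. It equals $q$ minus the number of loops of $\pi\cup\pi'$.

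**Lemma 6.3.** *Let $O$ be a Haar isometry between two $m'$-dimensional subspaces of $\mathbb R^m$, extended by zero. Let $P'$ and $P$ be the projections onto its source and its range. The odd moments of $O$ vanish. If $3q^2\le m'$, then*

$$\mathbb E\prod_{l=1}^{2q}O_{i_lj_l}=\sum_{\pi,\pi'}\operatorname{Wg}(\pi,\pi')\prod_{\{a,b\}\in\pi}P_{i_ai_b}\prod_{\{a,b\}\in\pi'}P'_{j_aj_b},$$

*where*

$$|\operatorname{Wg}(\pi,\pi')|\le2(m')^{-q}(3q^2/m')^{d(\pi,\pi')}.$$

*Proof.* The identity is the orthogonal Weingarten formula [7], in which $\operatorname{Wg}$ is the inverse of the matrix $\big((m')^{q-d(\pi,\pi')}\big)$. Sharper bounds on its entries appear in [6], but the one we need has a short proof.

Write this matrix as $(m')^q(I+B)$, and put $w=m'/(3q^2)\ge1$. By the triangle inequality for $d$, the norm

$$\|B\|_w=\max_\pi\sum_{\pi'}|B_{\pi\pi'}|\,w^{d(\pi,\pi')}$$

is submultiplicative. At most $q^{2d}$ pairings lie at distance $d$ from a given one, so $\|B\|_w\le\sum_{d\ge1}3^{-d}=1/2$. Therefore $\|(I+B)^{-1}\|_w\le2$, which gives the bound. ∎
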